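\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered,algo2e]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\BB}{\mathcal B}
\newcommand{\OO}{\mathcal O}
\newcommand{\KK}{\mathbf K}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{Supervisory Switching Control without Models:\\ Sharp Rates for Cross-Controller Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly a supervisor can evaluate $N$ candidate controllers on a partially-observed linear system when it has no candidate models.
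Recent work uses one output trajectory to test many models under one controller.
We ask the transposed question: can a few experiments test many controllers on the one unknown plant?
We show that they can, in any dimension, and we determine by how much.
For a fixed horizon $h$, evaluating all $N$ closed-loop responses along given \emph{probing directions} takes $\widetilde\Theta(N^{1-1/h})$ steps, and evaluating their energies takes $\widetilde\Theta(N^{1-1/(2h)})$ steps.
The upper bounds hold along a single noisy trajectory.
The lower bounds hold for every adaptive supervisor, even without noise.
As a consequence, if some candidate contracts the state within $h$ steps, then a randomized supervisor stabilizes the plant with transient $\exp(\widetilde O(N^{1-1/(2h)}))$, whereas every deterministic supervisor can be forced to $\exp(\Omega(N))$.
For large $h$, the optimal randomized transient is $\exp(N^{1-\Theta(1/h)})$.
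\end{abstract}

\section{Introduction}
This work concerns the cost of supervisory switching control when the candidate controllers come without models.
A supervisor must find, among $N$ controllers, one that suits an unknown plant, and the others may destabilize it.
In estimator-based supervision~\cite{morse}, each controller is designed for a model, and the models are compared with the data.
Sun and Jadbabaie~\cite{sj-online} gave a finite-time algorithm for this setting that examines one candidate per episode and takes $O(N\log^2N)$ steps.
They later observed that a trajectory generated under one controller can test many models, through two moments measured along probing directions over a short horizon $h$~\cite{sj-graph}.
This replaces $N$ by the independence number of a \emph{feedback-information graph}.

Their analysis is organized around the table of closed loops $M_{[i,j]}$, formed from model $i$ and controller $j$.
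Cross-model evaluation tests many entries of a \emph{column} at once, and it requires the plant to be one of the listed models.
The choice of a controller, however, depends only on the \emph{row} of the true plant, and this row makes sense even if no models are listed.
We therefore ask how many episodes it takes to evaluate the whole row.

Two approaches are available.
One can insert the controllers one at a time, as in~\cite{li,kim}, whose transient bounds are exponential in the number of destabilizing candidates.
Or one can identify the plant, at a cost exponential in its dimension~\cite{chen}, which may exceed $N$.
It is not clear that anything better is possible.
Different controllers may excite orthogonal input directions, and their later inputs depend on responses that have not been measured.
We show that sharing experiments nevertheless saves a power of $N$, and that the horizon determines this power.
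Further literature is discussed in Appendix~\ref{app:related}.

\paragraph{Contributions.}
Our bounds hold for a fixed horizon $h$ and do not depend on the state, input or output dimension.
\begin{enumerate}[wide,labelindent=3pt,label=\arabic*),itemsep=2pt]
\item In Section~\ref{sec:criterion}, we give a criterion (Algorithm~\ref{alg:eval}) that simulates all $N$ closed loops with shared random experiments.
It estimates their first moments in $\widetilde O(N^{1-1/h})$ episodes and their second moments in $\widetilde O(N^{1-1/(2h)})$ episodes (Proposition~\ref{prop:eval}).
\item In Section~\ref{sec:main}, we prove that both exponents are optimal, even for the easier task of identifying a candidate that wins by a constant margin (Theorem~\ref{thm:ident}).
The upper and lower bounds differ by one factor of $\log N$.
\item We then remove the margin and assume only that some candidate contracts the state.
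Algorithm~\ref{alg:main} has a transient that is subexponential in $N$, improving on the exponential bounds of~\cite{li,kim} in the case of linear plants.
Randomization is necessary for this, and the power of $N$ in the exponent must tend to one as $h$ grows (Theorem~\ref{thm:transient}).
\end{enumerate}

\section{Problem settings}
The plant is an unknown linear system
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\eta_t,
\]
where $\norm A,\norm B,\norm C\le\Lambda$ for a known $\Lambda\ge1$, and $\norm{x_0},\norm{w_t},\norm{\eta_t}\le1$.
The disturbances may depend on everything that has happened so far, but not on the supervisor's future random choices.

The $N\ge2$ candidates are known linear controllers.
When started from rest at time $0$, controller $j$ outputs $\sum_{s=0}^tK_{j,s}y_{t-s}$, where $\norm{K_{j,s}}\le\Lambda$ for $s<h$.
The supervisor may add an exploratory signal of any amplitude, so that $u_t$ can be any randomized function of the observations.
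The plant is never reset.

An \emph{episode} has length $\tau\ge h$, and its inputs vanish after the first $h$ steps.
Let $G$ be the unknown matrix that maps $(u_0,\dots,u_{h-1})$ to $(y_1,\dots,y_\tau)$ from rest and without noise.
Let $\KK_j$ be the known matrix with which controller $j$ maps $(y_1,\dots,y_\tau)$ to $(u_0,\dots,u_{h-1})$ when $y_0=0$.
Causality gives $(\KK_jG)^h=0$.
Hence the closed-loop response to an exploratory signal is
\begin{equation}\label{eq:closed}
G_{[\star,j]}:=\sum_{k=0}^{h-1}(G\KK_j)^kG .
\end{equation}

\begin{definition}[Probes and moments]
A \emph{probe} consists of a controller $j$ and probing directions $a,b$ of norm at most one.
Its \emph{first} and \emph{second moments} are
\[
\mu^{(1)}=\inner a{G_{[\star,j]}b},\qquad \mu^{(2)}=\norm{\Pi(a+G_{[\star,j]}b)}^2,
\]
where $\Pi$ is a known orthogonal projection that selects the penalized outputs.
\end{definition}

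The first moment is the closed-loop quantity that underlies the cross-moment test of~\cite{sj-graph}.
The second is a finite-horizon tracking cost, with reference $-a$ and feedforward input $b$.
We use two alternative descriptions of a suitable controller $j_\star$.
The first is a model-free counterpart of the separation margin in~\cite{sj-graph}.

\begin{assumption}\label{as:margin}
Let $\tau=h$ and $p\in\{1,2\}$.
Each candidate $j$ comes with a probe, and for some $j_\star$ we have $\mu^{(p)}_{j_\star}\le\mu^{(p)}_j-\gamma$ for all $j\ne j_\star$, where $\gamma>0$ is known.
\end{assumption}

The second places no further condition on the other candidates.
Let $\OO=[C;CA;\dots;CA^{\nu-1}]$.
Let $\Phi_j$ be the noise-free state transition over $\nu-1$ steps of zero input followed by $h$ steps under controller $j$, started from rest.

\begin{assumption}\label{as:contract}
Let $\tau=h+\nu-1$.
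We have $\sigma_{\min}(\OO)\ge1/\Lambda$, and some $j_\star$ satisfies $\norm{\OO\Phi_{j_\star}z}\le\frac12\norm{\OO z}$ for all $z$.
\end{assumption}

On an observable plant, every stabilizing controller has this contraction property for large enough $h$.
For static state feedback, with $C=I$ and $\nu=1$, it reads $\norm{(A+BK_{j_\star})^h}\le\frac12$.

Throughout, $\delta\in(0,\frac12]$.
Hidden constants depend only on $h,\tau,\Lambda$ and the accuracy parameters $\gamma,\varepsilon$.
They grow rapidly with $h$, and we do not optimize them.

\section{Cross-controller evaluation criterion}\label{sec:criterion}
Our criterion has two parts.
The first turns an episode into an approximate product with $G$, whatever happened earlier.
The second uses a small number of such products to advance all $N$ closed loops by one round of feedback.

\subsection{Part 1: Isolating an episode via amplification}\label{sec:amplify}
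Without a model we cannot subtract the effect of the initial state, so we dominate it, as in~\cite{chen}.
Suppose that the current state has norm at most a known number $X\ge1$.
The state and the disturbances contribute at most $C_0X$ to the outputs of the next episode, for a constant $C_0$.
To \emph{measure} a vector $\xi$ with accuracy $1/m$, we apply the input $C_0mX\xi$ and divide the outputs by $C_0mX$.
This gives
\begin{equation}\label{eq:measure}
z=G\xi+e,\qquad\norm e\le1/m .
\end{equation}
If $\norm\xi\le\sqrt N$, then all signals in the episode are $O(m\sqrt NX)$, and we update $X$ to this bound.

\subsection{Part 2: Shared probing directions}
By~\eqref{eq:closed}, we obtain $G_{[\star,j]}b$ from $h$ iterations of $y\mapsto G(b+\KK_jy)$, starting at zero.
For $N$ probes, each iteration calls for $N$ products with $G$.
We instead measure $m\ll N$ random vectors in the span of the $N$ required inputs, and use them to estimate every product.

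These estimates are poor as vectors.
Each iteration can multiply their mean squared norm by about $N/m$.
However, an error is much smaller along any \emph{fixed} direction than it is in norm.
After $h$ iterations, the mean squared error along a fixed unit vector is of order
\[
(N/m)^{h-1}/m,
\]
which is small once $m\gg N^{1-1/h}$.
For a second moment, we take the inner product of two separate estimates.
One of them then serves as the fixed direction, which costs a further factor of $(N/m)^h$.

\subsection{Criterion's theoretical guarantees}
Algorithm~\ref{alg:eval} combines the two parts.
Its guarantee is proved in Appendix~\ref{app:eval}.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\KwIn{Probes $(j_i,a_i,b_i)_{i\in[N]}$, order $p$, accuracy $\varepsilon$, confidence $\delta$, state bound $X$.}
Set $m=\lceil DN^{1-1/(ph)}\rceil$ for a sufficiently large constant $D$\;
\For{each of $\lceil8\log(N/\delta)\rceil$ repetitions}{
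 \For{each of $p$ sweeps}{
  Set $\hat y_i=0$ for all $i$\;
  \For{$k=1,\dots,h$}{
   Set $v_i=b_i+\KK_{j_i}\hat y_i$, and let $U$ be an orthonormal basis of $\mathrm{span}\{v_1,\dots,v_N\}$\;
   Draw independent uniform sign vectors $s_1,\dots,s_m$, and measure each $\xi_l=Us_l$ to obtain $z_l$ as in~\eqref{eq:measure}\;
   Set $\hat y_i=\frac1m\sum_{l=1}^m\inner{\xi_l}{v_i}z_l$ for all $i$\;
  }
 }
 If $p=1$, record $\inner{a_i}{\hat y_i}$. If $p=2$, record $\inner{\Pi(a_i+\hat y_i)}{\Pi(a_i+\hat y_i')}$, where $\hat y_i,\hat y_i'$ are the results of the two sweeps\;
}
\Return the median of the recorded values for each $i$\;
\caption{Cross-Controller Evaluation Criterion}\label{alg:eval}
\end{algorithm2e}

\begin{proposition}\label{prop:eval}
Condition on any history after which the state has norm at most $X$, where $X\ge1$.
Algorithm~\ref{alg:eval} uses $O(N^{1-1/(ph)}\log(N/\delta))$ episodes and satisfies:
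\begin{itemize}[wide,labelindent=3pt]
\item With probability at least $1-\delta$, it estimates all $N$ moments $\mu^{(p)}$ within $\varepsilon$.
\item All states, inputs and outputs have norm at most $X\exp\big(O(N^{1-1/(ph)}\log^2(N/\delta))\big)$.
\end{itemize}
\end{proposition}

\section{Main algorithm and performance guarantees}\label{sec:main}
Under Assumption~\ref{as:margin}, the supervisor can run the criterion once with $\varepsilon=\gamma/3$ and commit to the candidate with the smallest estimate.
Our first theorem shows that this is essentially optimal.

\begin{theorem}\label{thm:ident}
Fix $h\ge1$ and $p\in\{1,2\}$.
\begin{itemize}[wide,labelindent=3pt]
\item Under Assumption~\ref{as:margin}, this supervisor identifies $j_\star$ with probability at least $1-\delta$ in $O(N^{1-1/(ph)}\log(N/\delta))$ steps.
\item Let $ph\ge2$, $\Lambda=8$ and $\gamma=\frac12$.
There is $c=c(h)>0$ such that, for every large even $N$, some list of $N$ candidates has the following property.
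Every supervisor that commits within $cN^{1-1/(ph)}$ steps errs with probability at least $3/4$ on some fully observed, noise-free plant satisfying Assumption~\ref{as:margin}.
For $p=1$, the controller $j_\star$ is the only candidate that stabilizes this plant.
\end{itemize}
\end{theorem}

\begin{proof}[Proof outline]
The first claim follows from Proposition~\ref{prop:eval}, and the second is proved in Appendix~\ref{app:ident}.
The plant contains $k=ph$ random orthogonal matrices, and each controller links them by its own rotation.
After $T$ steps, the supervisor knows each matrix on a $T$-dimensional subspace.
For most controllers, consecutive subspaces overlap by at most $r\asymp\sqrt{T/N}$.
Given the data, the event that such a controller has an exceptional moment retains about a fraction $\exp(-O(Nr^{2k}))$ of its prior probability (Lemma~\ref{lem:chain}).
Thus most candidates cannot be ruled out until $T^k\gtrsim N^{k-1}$.
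\end{proof}

Under Assumption~\ref{as:contract}, no probing directions are supplied, and a candidate may be harmful only in directions that we have never visited.
Algorithm~\ref{alg:main} finds the relevant directions from its own failures.

The supervisor begins with $\nu-1$ steps of zero input.
At the start and the end of an episode, let $\rho$ and $\rho'$ be the norms of the last $\nu$ outputs.
A \emph{control episode} draws $j$ uniformly from a live set $\mathcal S$ and applies it, from rest, for the first $h$ steps.
It \emph{fails} if $\rho\ge\rho_0$ and $\rho'>0.9\rho$, in which case $j$ is deleted from $\mathcal S$.
Here $\rho_0$ is a large constant.

Suppose that a control episode recorded inputs $\bar u$ and outputs $y_0$ and $\bar y=(y_1,\dots,y_\tau)$.
Let $b_i$ be the input sequence that controller $i$ would compute from these outputs, minus $\bar u$.
This is the virtual reference of unfalsified control~\cite{safonov}, expressed at the plant input.
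By linearity, controller $i$ would have produced the outputs $\bar y+G_{[\star,i]}b_i$ under the same disturbances.
With $\Pi$ selecting the last $\nu$ outputs, we define its \emph{score} on this episode as
\begin{equation}\label{eq:score}
\norm{\Pi(\bar y+G_{[\star,i]}b_i)}^2/\rho^2 .
\end{equation}
Up to scaling, this is a second moment.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\KwIn{Confidence $\delta$, threshold $F=\lceil\log_2(2N/\delta)\rceil$, window length $W\asymp F$.}
Initialize $\mathcal S=[N]$\;
\While{$\mathcal S\ne\emptyset$}{
 Run control episodes until one fails\;
 Run a \emph{window} of $W$ further control episodes\;
 \If{at least $F$ episodes of the window failed}{
  Use Algorithm~\ref{alg:eval} with $p=2$ and confidence $\delta/(2N)$ to estimate, within $0.1$, the score of every candidate on every failed episode of the window\;
  Delete from $\mathcal S$ every candidate that has an estimate above $0.45$\;
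 }
}
\caption{Model-free algorithm for supervisory switching control}\label{alg:main}
\end{algorithm2e}

\begin{theorem}\label{thm:transient}
Consider plants that satisfy Assumption~\ref{as:contract}.
\begin{itemize}[wide,labelindent=3pt]
\item With probability at least $1-\delta$, Algorithm~\ref{alg:main} achieves $\limsup_t\norm{x_t}=O(1)$ and
\[
\sup_t\big(\norm{x_t}+\norm{u_t}\big)\le\exp\Big(O\big(N^{1-1/(2h)}\log^4(N/\delta)\big)\Big).
\]
\item For $h\ge7$ and large $N$, there are $N$ candidates for which every supervisor suffers $\sup_t\norm{x_t}\ge\exp(\Omega(N^{1-8/(h+2)}))$ with probability at least $3/4$ on some plant.
\item For every $h$, there are $N$ candidates for which every deterministic supervisor suffers $\sup_t\norm{x_t}\ge2^{\lfloor N/4\rfloor}$ on some plant.
\end{itemize}
Both lower bounds hold with $\Lambda=8$, full state observation and no noise.
\end{theorem}

\begin{proof}[Proof outline]
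Rare failures are offset by the contraction in the other episodes.
Frequent failures reveal a state at which a constant fraction of the live candidates is harmful, and one evaluation removes all of them.
Only $O(\log N)$ evaluations are therefore needed.
For the lower bounds, we build plants that move the state in an unpredictable direction until $j_\star$ has been found.
The complete proof is in Appendix~\ref{app:transient}.
\end{proof}

\section{Conclusion}
We showed that simultaneous evaluation remains possible without candidate models.
Over a horizon $h$, it saves a factor of $N^{1/h}$ for first moments and $N^{1/(2h)}$ for second moments, up to a logarithm, and no supervisor can save more in general.
This is enough to make the transient of model-free switching subexponential in $N$ in every dimension.

Our two bounds on the randomized transient both have the form $\exp(N^{1-\Theta(1/h)})$, but their exponents differ, and we leave the exact one open.
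Our hard instances also have dimension at least of order $N$.
Another open question is whether the same rates can be attained with an exploratory signal of fixed amplitude.

\appendix

\section{Additional related work}\label{app:related}
\paragraph{Model-free switching control.}
Unfalsified control~\cite{safonov} introduced the idea of rejecting a controller without inserting it into the loop.
Finite-time guarantees for model-free switching appear in~\cite{li,kim}.
Those results cover nonlinear plants and use no exploratory signal, so their setting is broader than ours.
Li et al.~\cite{li} suggest exploiting the structure of the controllers to reduce their exponential term.
We are not aware of an earlier dimension-free guarantee that is sublinear in $N$ for evaluation, or subexponential in $N$ for the transient.

\paragraph{Sketching and query complexity.}
A single iteration of our criterion is the random-sign sketch of~\cite{ams}.
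Products of independent sketches have been used to estimate polynomials of a matrix from sublinearly many samples~\cite{lnw,kv}.
The exponent $1-1/k$ also governs the classical complexity of $k$-fold Forrelation~\cite{aa,bggs,bs,ssw}.
That problem and the interleaved products of~\cite{gv} inspired our hard instances.
The Forrelation lower bounds concern queries to single entries and do not apply here, since one experiment returns a whole vector and any one closed loop can be evaluated in one episode.

Lower bounds for matrix-vector queries commonly use rotational invariance to describe the unexplored part of a matrix~\cite{ser,dem}, and we do the same.
Amsel et al.~\cite{amsel} study selection from a finite list of matrices, which corresponds to having candidate models.
The new ingredient in our lower bounds is Lemma~\ref{lem:chain}.

\section{Mathematical preliminaries}
\subsection*{Notations}
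We write $\norm\cdot$ for the Euclidean and operator norms, and $f\lesssim g$ for $f=O(g)$.
An \emph{$L$-frame} in $\RR^n$ is an $n\times L$ matrix with orthonormal columns.
We use three standard facts.
\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item A uniform unit vector $\theta\in\RR^n$ satisfies $\EE e^{\inner\lambda\theta}\le e^{\norm\lambda^2/(2n)}$ for every $\lambda$.
\item If $L\le T$ and $T+L\le n$, then the top $T$ rows of a uniform $L$-frame in $\RR^n$ have Lebesgue density proportional to $\det(I-x^\top x)^{(n-T-L-1)/2}$ on $\{\norm x<1\}$~\cite{eaton}.
\item A density $e^{-V}$ on a convex set, with $\nabla^2V\succeq\kappa I$, satisfies $\Var(g)\le\kappa^{-1}\EE\norm{\nabla g}^2$ for smooth $g$~\cite{bl}.
\end{enumerate}

\subsection*{Technical lemmas}
The first lemma provides rotations such that no pair of small subspaces is aligned by many of them.

\begin{lemma}\label{lem:overlap}
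Let $1\le L\le T\le n$.
A $T\times L$ block of an $n\times n$ Haar orthogonal matrix has expected norm $O(\sqrt{T/n})$.
Moreover, there are orthogonal matrices $R_1,\dots,R_n$ such that
\[
\sum_{j=1}^n\norm{Q^\top R_jY}^2\lesssim T\qquad\text{for all $T$-frames $Q,Y$ in }\RR^n .
\]
\end{lemma}
\begin{proof}
Draw the $R_j$ independently from Haar measure.
The square root of the sum is at most the maximum of
\[
\sum_jc_j\inner{Qx_j}{R_jYy_j}
\quad\text{over}\quad
\norm Q,\ \norm Y,\ \norm c,\ \max_j\norm{x_j},\ \max_j\norm{y_j}\le1 .
\]
This form is linear in each of five variables, and each variable ranges over the unit ball of a normed space of dimension at most $nT$.
Each ball has a $\frac1{10}$-net of size at most $21^{nT}$, and the maximum is at most twice the maximum over these nets.
By (F1), the form at a fixed point is sub-Gaussian with variance proxy $1/n$.
The expected maximum is therefore $O(\sqrt T)$, and some choice of the $R_j$ attains this bound.
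The first claim follows in the same way from a bilinear form on $\RR^T\times\RR^L$.
\end{proof}

The second lemma shows that small overlaps leave a product of rotations nearly unconstrained.

\begin{lemma}\label{lem:chain}
For each $k\ge2$ there are $r_0,C>0$ with the following property.
Let $1\le L\le T$ and $\sqrt{T/n}\le r\le r_0$.
Let $Q_i,Y_i$ be $T$-frames, $b$ an $L$-frame and $R^{(i)}$ orthogonal matrices on $\RR^n$, with
\[
\norm{Q_1^\top b}\le r,\qquad\norm{M_i}\le r,\quad\text{where }M_i:=Q_{i+1}^\top R^{(i)}Y_i\quad(1\le i<k).
\]
Let $P_1,\dots,P_k$ be independent, with $P_i$ Haar distributed subject to $P_iQ_i=Y_i$.
Then the frame $P_kR^{(k-1)}\cdots R^{(1)}P_1b$ has a density $f$ with respect to the uniform law.
With $\theta=1-C\sqrt{T/n}/r$, every $L$-frame $a$ with $\norm{Y_k^\top a}\le r$ satisfies
\begin{align}
f(a)&\ge\theta\exp(-CnLr^k),\label{eq:crude}\\
\tfrac12\big(f(a)+f(-a)\big)&\ge\theta\exp(-Cnr^{2k})\qquad\text{if }L=1.\label{eq:sharp}
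\end{align}
\end{lemma}

\begin{proof}
Hidden constants depend only on $k$, and $r_0\le1/8$ is taken sufficiently small.
For $x\in\RR^{T\times L}$, put $\sigma(x)=(I-x^\top x)^{1/2}$, and let $\BB=\{x:\norm x\le r\}$.
Let $\mathsf p$ and $\mathsf q$ be the laws of the top $T$ rows of a uniform $L$-frame in $\RR^n$ and in $\RR^{n-T}$, respectively.
Throughout, $\zeta\sim\mathsf q$.

\paragraph{Step 1: A Markov chain.}
Let $w$ be a uniform $L$-frame, let $Y,Y'$ be $T$-frames, and put $M=Y'^\top Y$.
Given $Y^\top w=x$, we have $w=Yx+Y_\perp\Theta\sigma(x)$, where $Y_\perp$ completes $Y$ to an orthonormal basis and $\Theta$ is a uniform $L$-frame in $\RR^{n-T}$.
The rows of $Y'^\top Y_\perp$ have Gram matrix $I-MM^\top$.
So the conditional law of $Y'^\top w$ is that of
\begin{equation}\label{eq:kernel}
Mx+(I-MM^\top)^{1/2}\zeta\sigma(x).
\end{equation}
This transition preserves $\mathsf p$.
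Exchanging $Y$ and $Y'$ shows that its time reversal is~\eqref{eq:kernel} with $M^\top$ in place of $M$.

Set $w_1=P_1b$, $w_{i+1}=P_{i+1}R^{(i)}w_i$ and $Z_i=Y_i^\top w_i$.
Then $Z_1=Q_1^\top b$ and $Z_{i+1}=Q_{i+1}^\top R^{(i)}w_i$.
Given the earlier frames, $w_i$ is uniform subject to $Y_i^\top w_i=Z_i$.
Hence $(Z_i)$ is a Markov chain whose $i$th transition is~\eqref{eq:kernel} with $M=M_i$.
Moreover, $f(a)$ is the density of $Z_k$ with respect to $\mathsf p$, evaluated at $Y_k^\top a$.

By (F2), the log-density of $Z_2$ with respect to $\mathsf p$ is given on $\BB$ by
\begin{equation}\label{eq:psi2}
\psi_2(x)=\mathrm{const}+\tfrac{n-2T-L-1}2\log\det(I-\tilde x^\top\tilde x)-\tfrac{n-T-L-1}2\log\det(I-x^\top x),
\end{equation}
where $\tilde x=(I-M_1M_1^\top)^{-1/2}(x-M_1Z_1)\sigma(Z_1)^{-1}$ has norm at most $2r$.

\paragraph{Step 2: Truncation.}
Let $S_i=(I-M_i^\top M_i)^{1/2}$.
For $2\le i<k$ and $x\in\BB$, define
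\begin{equation}\label{eq:recursion}
e^{\psi_{i+1}(x)}=\EE\Big[e^{\psi_i(M_i^\top x+S_i\zeta\sigma(x))}\,\mathbb I\{\norm\zeta\le r/2\}\Big].
\end{equation}
The argument of $\psi_i$ has norm at most $r^2+r/2\le r$.
By time reversal, $e^{\psi_k}$ is the density on $\BB$ of the law of $Z_k$ restricted to the event
\[
\norm{S_i^{-1}(Z_i-M_i^\top Z_{i+1})\sigma(Z_{i+1})^{-1}}\le r/2\qquad\text{for }2\le i<k .
\]
This event holds if $\norm{Z_i}\le r/4$ for all $i\ge2$.
That in turn holds if every forward step~\eqref{eq:kernel} has $\norm\zeta\le r/8$.
Lemma~\ref{lem:overlap} and Markov's inequality now give
\begin{equation}\label{eq:mass}
f(a)\ge e^{\psi_k(Y_k^\top a)},\qquad\int_\BB e^{\psi_k}\,d\mathsf p\ge\theta .
\end{equation}

\paragraph{Step 3: Proof of~\eqref{eq:crude}.}
On $\{\norm x\le2r\}$, the function $\log\det(I-x^\top x)$ is $O(Lr)$-Lipschitz in operator norm.
Thus $\psi_2$ is $O(nLr)$-Lipschitz on $\BB$.
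The power series of $\sigma$ shows that $\sigma$ is $2r$-Lipschitz on $\BB$.
So the argument of $\psi_i$ in~\eqref{eq:recursion} is a $2r$-Lipschitz function of $x$ for each $\zeta$, and each step multiplies the Lipschitz constant by at most $2r$.
It follows that $\psi_k$ varies by $O(nLr^k)$ on $\BB$.
Together with~\eqref{eq:mass}, this proves~\eqref{eq:crude}.

\paragraph{Step 4: Second derivatives contract twice as fast.}
Let $L=1$.
We claim that, on $\BB$ and for $2\le i\le k$,
\begin{equation}\label{eq:induction}
\norm{\nabla\psi_i}\lesssim nr^i,\qquad\norm{\nabla^2\psi_i}\lesssim nr^{2i-2}.
\end{equation}
For $\norm x\le2r$, the Hessian of $\frac12\log(1-\norm x^2)$ is $-I+O(r^2)$.
The Jacobian of $x\mapsto\tilde x$ is $I+O(r^2)$.
So~\eqref{eq:psi2} gives $\nabla^2\psi_2=TI+O(nr^2)=O(nr^2)$.
Also $\norm{\nabla\psi_2(0)}\lesssim n\norm{M_1Z_1}\le nr^2$.
This proves the case $i=2$.

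Assume~\eqref{eq:induction} for $i$.
Fix $x$ in the interior of $\BB$ and a unit vector $e$, and put
\[
H(t,\zeta)=\psi_i\big(M_i^\top(x+te)+\sigma(x+te)S_i\zeta\big).
\]
Dots denote $t$-derivatives at $t=0$.
For $s\in[0,1]$, let $\pi_s$ be the probability measure proportional to $e^{sH(0,\zeta)}\mathsf q(d\zeta)$ on $\{\norm\zeta\le r/2\}$.
The negative logarithm of its density has Hessian at least $(n-2T-2-O(nr^2))I\succeq\frac n2I$.
Thus (F3) applies with $\kappa=n/2$.

The measure $\pi_0$ is centered.
For any unit vector $e'$, Cauchy--Schwarz and (F3) give
\[
\Big|\frac d{ds}\EE_{\pi_s}\inner{e'}\zeta\Big|
=\big|\mathrm{Cov}_{\pi_s}\big(\inner{e'}\zeta,H(0,\zeta)\big)\big|
\le\frac2n\sup\norm{\nabla_\zeta H}\lesssim r^i .
\]
Hence $\norm{\EE_{\pi_1}\zeta}\lesssim r^i$.
Differentiating~\eqref{eq:recursion} yields
\[
\partial_e\psi_{i+1}(x)=\EE_{\pi_1}\dot H,\qquad
\partial_e^2\psi_{i+1}(x)=\EE_{\pi_1}\ddot H+\Var_{\pi_1}\dot H .
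\]
Put $J=M_i^\top e+\dot\sigma S_i\zeta$.
Then $|\dot\sigma|\lesssim r$, $|\ddot\sigma|\lesssim1$ and $\norm J\lesssim r$, and
\[
\dot H=\inner{\nabla\psi_i}J,\qquad
\ddot H=J^\top(\nabla^2\psi_i)J+\ddot\sigma\inner{\nabla\psi_i}{S_i\zeta}.
\]
Thus $|\dot H|\lesssim nr^{i+1}$, which is the required gradient bound.

The first term of $\ddot H$ is $O(nr^{2i})$.
In the second term, replacing $\nabla\psi_i$ by $\nabla\psi_i(0)$ causes an error of $O(nr^{2i-2}\cdot r\cdot r)$.
After this replacement, its mean is $O(nr^i\norm{\EE_{\pi_1}\zeta})=O(nr^{2i})$.
Finally, $\norm{\nabla_\zeta\dot H}\lesssim nr^{2i-1}+nr^{i+1}\lesssim nr^{i+1}$, so (F3) gives $\Var_{\pi_1}\dot H\lesssim nr^{2i+2}$.
This proves~\eqref{eq:induction} for $i+1$.

\paragraph{Step 5: Proof of~\eqref{eq:sharp}.}
By~\eqref{eq:induction}, we have $\psi_k(x)=\psi_k(0)+\inner\lambda x+O(nr^{2k})$ on $\BB$, where $\norm\lambda\lesssim nr^k$.
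From~\eqref{eq:mass} and (F1),
\[
\theta\le\exp\big(\psi_k(0)+\norm\lambda^2/(2n)+O(nr^{2k})\big)=\exp\big(\psi_k(0)+O(nr^{2k})\big).
\]
Averaging $e^{\psi_k}$ over the two points $\pm Y_k^\top a$ turns the linear term into a factor $\cosh\inner\lambda{Y_k^\top a}\ge1$.
This proves~\eqref{eq:sharp}.
\end{proof}

\section{Proof of Proposition~\ref{prop:eval}}\label{app:eval}
The algorithm uses $phm\lceil8\log(N/\delta)\rceil$ episodes.
Every measured vector has norm at most $\sqrt N$.
By Section~\ref{sec:amplify}, each episode multiplies the state bound by $O(m\sqrt N)=O(N^{3/2})$.
This gives the bound on the signals.
To prove accuracy, fix a probe $(j,a,b)$ and write $y=G_{[\star,j]}b$.

\paragraph{Step 1: One iteration.}
Let $v_k$ and $\hat y_k$ be the vectors computed for this probe in iteration $k$ of a sweep.
Then $\hat y_k=Gv_k+\Delta_k$, where
\[
\Delta_k=Gd_k+\frac1m\sum_l\inner{\xi_l}{v_k}e_l,\qquad d_k=\frac1m\sum_l\inner{\xi_l}{v_k}\xi_l-v_k .
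\]
Condition on the history before the iteration.
The vector $v_k$ lies in the range of $U$, which has dimension at most $N$.
So $d_k$ is an average of $m$ independent centered vectors, and for every fixed $g$,
\[
\EE\norm{d_k}^2\le\frac Nm\norm{v_k}^2,\qquad\EE\inner g{d_k}^2\le\frac2m\norm g^2\norm{v_k}^2 .
\]
By~\eqref{eq:measure}, the second term of $\Delta_k$ has norm at most $m^{-2}\sum_l|\inner{\xi_l}{v_k}|$, however the errors $e_l$ are chosen.
Its mean squared norm is thus at most $\norm{v_k}^2/m^2$.
Since $\norm G\lesssim1$, we obtain
\begin{equation}\label{eq:delta}
\EE\norm{\Delta_k}^2\lesssim\frac Nm\norm{v_k}^2,\qquad\EE\inner g{\Delta_k}^2\lesssim\frac1m\norm g^2\norm{v_k}^2 .
\end{equation}

\paragraph{Step 2: One sweep.}
Now condition on the history before the sweep, and let $\beta=1+N/m$.
The first bound in~\eqref{eq:delta} gives, by induction, $\EE\norm{v_k}^2\lesssim\beta^{k-1}$ and $\EE\norm{\hat y_k}^2\lesssim\beta^k$.
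Unrolling the recursion and using~\eqref{eq:closed}, we have
\[
\hat y_h-y=\sum_{k=1}^h(G\KK_j)^{h-k}\Delta_k .
\]
The second bound in~\eqref{eq:delta} then shows that, for every $g$ determined before the sweep,
\begin{equation}\label{eq:direction}
\EE\inner g{\hat y_h-y}^2\lesssim\norm g^2\beta^{h-1}/m .
\end{equation}

\paragraph{Step 3: The two moments.}
For $p=1$, apply~\eqref{eq:direction} with $g=a$.
For $p=2$, the error of the recorded value is
\[
\inner{\Pi(a+\hat y)}{\hat y'-y}+\inner{\Pi(a+y)}{\hat y-y},
\]
where $\hat y'$ comes from the later sweep.
We apply~\eqref{eq:direction} to each term, conditioning on the earlier sweep in the first.
In both cases, the mean squared error is $O(\beta^{ph-1}/m)$.

Our choice of $m$ gives $\beta\le2N^{1/(ph)}$, so this error is $O(1/D)$.
For large $D$, each recorded value is therefore within $\varepsilon$ with probability at least $3/4$, conditionally on the earlier repetitions.
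By the Azuma--Hoeffding inequality, the median errs by more than $\varepsilon$ with probability at most $\delta/N$.
A union bound over the probes completes the proof.

\section{Proof of Theorem~\ref{thm:ident}}\label{app:ident}
It remains to prove the lower bound.
Set
\[
n=N/2,\qquad k=ph,\qquad T=\lfloor c\,n^{1-1/k}\rfloor,\qquad r=\sqrt{DT/n}.
\]
We choose $D$ large, then $c$ small, and finally $n$ large.
Take $R_1,\dots,R_n$ from Lemma~\ref{lem:overlap}, and let $e_1,\dots,e_n$ be the standard basis.
The candidates are indexed by $(j,s)\in[n]\times\{\pm1\}$.
In both constructions, $C=I$ and $x_0=0$.
Superscripts in parentheses index blocks, and a plus sign denotes the next time step.

\paragraph{Step 1: The instance for $p=1$.}
The state consists of vectors $z^{(1)},\dots,z^{(h)}\in\RR^n$ and scalars $d^{(1)},\dots,d^{(h)}$.
The input consists of a scalar $u^{(0)}$ and vectors $u^{(1)},\dots,u^{(h)}\in\RR^n$.
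For unknown orthogonal matrices $P_i$, the dynamics are
\[
z^{(i)+}=P_iu^{(i)},\qquad d^{(1)+}=u^{(0)},\qquad d^{(i+1)+}=d^{(i)} .
\]
Candidate $(j,s)$ is the static controller
\[
u^{(0)}=2\big(d^{(h)}-s\,e_j^\top z^{(h)}\big),\qquad u^{(1)}=u^{(0)}e_j,\qquad u^{(i+1)}=R_jz^{(i)}\quad(1\le i<h).
\]
Put $V_j=P_hR_jP_{h-1}\cdots R_jP_1$ and $f_j=e_j^\top V_je_j$.
The probe injects $e_j$ into $u^{(1)}$ at time $0$ and reads $z^{(h)}$ along $-se_j$ at time $h$.
Thus $\mu^{(1)}_{(j,s)}=-sf_j$.
Without exploration, the closed loop obeys $u^{(0)}_{t+h}=2(1-sf_j)u^{(0)}_t$.
It is therefore stable exactly when $|1-sf_j|<\frac12$.

\paragraph{Step 2: The instance for $p=2$.}
Take two copies of the vector blocks, with unknown matrices $P_i$ and $P_i'$.
Merge their last blocks into one block, whose next value is $P_hu^{(h)}+P_h'u'^{(h)}$.
In each copy, candidate $(j,s)$ applies $u^{(1)}=0$ and $u^{(i+1)}=R_jz^{(i)}$.
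Its probe injects $(e_j,-se_j)/\sqrt2$ into the two first blocks at time $0$, with $a=0$ and $\Pi=I$.
Then $\mu^{(2)}_{(j,s)}=h-sf_j$, where now
\[
f_j=e_j^\top V_je_j,\qquad V_j=(P_h'R_j\cdots R_jP_1')^\top(P_hR_j\cdots R_jP_1).
\]
Write $P_{h+i}=P_{h+1-i}'^\top$.
In both instances, we then have $V_j=P_kR_j^{(k-1)}\cdots R_j^{(1)}P_1$.
Each link $R_j^{(i)}$ is $R_j$ or $R_j^\top$, except that the middle link for $p=2$ is the identity.
All plant and controller matrices have norm at most $8$.

\paragraph{Step 3: What the supervisor knows.}
Let $\PP_0$ be the law under which the unknown matrices are independent and Haar distributed.
Simulating $T$ steps requires at most $T$ adaptive products with each matrix of the plant.
We orthonormalize the queries as they arrive, and at the end we add queries until there are exactly $T$ for each matrix.
Let $\mathcal F$ be the resulting transcript, including the supervisor's random choices.
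It determines $T$-frames with $P_iQ_i=Y_i$.
For a transposed matrix, $Q_i$ holds the answers and $Y_i$ holds the queries.

By invariance of Haar measure and induction on the queries, each new answer is conditionally uniform on the unit sphere orthogonal to the earlier answers of the same matrix.
The same induction shows that, given $\mathcal F$, the $P_i$ are independent and Haar distributed subject to $P_iQ_i=Y_i$.
In particular, the answer frames of distinct matrices are independent and uniform.

Call $j$ \emph{hidden} if $\norm{Q_1^\top e_j}$, $\norm{Y_k^\top e_j}$ and all $\norm{Q_{i+1}^\top R_j^{(i)}Y_i}$ are at most $r/2$.
The squares of the first two quantities each sum to $T$ over $j$.
For a link $R_j$ or $R_j^\top$, the squares sum to $O(T)$ by Lemma~\ref{lem:overlap}.
The identity link joins two answer frames, so its overlap has expected norm $O(\sqrt{T/n})$ by the same lemma.
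For large $D$, Markov's inequality gives
\begin{equation}\label{eq:hidden}
\frac1n\sum_j\PP_0(j\text{ is hidden})\ge0.99 .
\end{equation}

\paragraph{Step 4: Planting the winner.}
Let $\mathcal C_j$ be the set of unit vectors within $1/n$ of $e_j$ or of $-e_j$, and let $\mathcal E_j=\{V_je_j\in\mathcal C_j\}$.
Then $\PP_0(\mathcal E_j)$ is the uniform measure of the symmetric set $\mathcal C_j$.
If $j$ is hidden, every $a\in\mathcal C_j$ has $\norm{Y_k^\top a}\le r$.
Also $nr^{2k}\le(Dc)^k$.
With our choice of constants, integrating~\eqref{eq:sharp} over $\mathcal C_j$ gives $\PP_0(\mathcal E_j\mid\mathcal F)\ge0.9\,\PP_0(\mathcal E_j)$ whenever $j$ is hidden.
By Bayes' rule, every event $\mathcal A$ determined by $\mathcal F$ satisfies
\begin{equation}\label{eq:transfer}
\PP_0(\mathcal A\mid\mathcal E_j)\ge0.9\,\PP_0\big(\mathcal A\cap\{j\text{ is hidden}\}\big).
\end{equation}
Let $\mathcal A_j$ be the event that the supervisor has committed to neither of the candidates $(j,\pm1)$ by time $T$.
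The average of $\PP_0(\mathcal A_j)$ is at least $1-1/n$.
By~\eqref{eq:hidden} and~\eqref{eq:transfer}, some $j$ has $\PP_0(\mathcal A_j\mid\mathcal E_j)\ge0.8$.

\paragraph{Step 5: Checking the margin.}
On $\mathcal E_j$, one sign $s$ satisfies $sf_j\ge1-1/n$.
This event depends on $P_1$ only through $P_1e_j$.
Given $P_1e_j$ and the other matrices, each $P_1e_{j'}$ with $j'\ne j$ is uniform on the unit sphere of a hyperplane.
By (F1), all $j'\ne j$ have $|f_{j'}|\le0.1$ with conditional probability $1-o(1)$.
In that case, Assumption~\ref{as:margin} holds with $j_\star=(j,s)$ and $\gamma=\frac12$.
For $p=1$, Step~1 also shows that this is the only stabilizing candidate.
Averaging over the plant, we find one such plant on which the supervisor errs with probability at least $0.8-o(1)\ge3/4$.

\section{Proof of Theorem~\ref{thm:transient}}\label{app:transient}
\subsection*{Part 1: Transient of Algorithm~\ref{alg:main}}
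\paragraph{Step 1: Scores.}
At the start of an episode, let $z$ be the state $\nu-1$ steps earlier.
The inputs since then were zero, so $\rho=\norm{\OO z}+O(1)$.
By Assumption~\ref{as:contract}, the current state is $O(\rho+1)$.
This supplies the bound $X$ for Algorithm~\ref{alg:eval}.
It also shows that all signals in a control episode are $O(\rho+1)$.

A control episode with controller $j$ has $\rho'=\norm{\OO\Phi_jz}+O(1)$.
Likewise, the norm in~\eqref{eq:score} is $\norm{\OO\Phi_iz}+O(1)$.
Choose $\rho_0\ge1$ so that these three additive errors are at most $\rho_0/100$.

Suppose that $\rho\ge\rho_0$, and call $i$ \emph{harmful} in this episode if $\norm{\OO\Phi_iz}>0.8\rho$.
This property is determined before the active controller is drawn.
Only harmful controllers can fail, and their scores exceed $0.79^2>0.55$.
The controller $j_\star$ is never harmful, and its score is at most $0.515^2<0.35$.

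Both $\bar y$ and $b_i$ have norm at most $C_1\rho$ for a constant $C_1$.
Dividing them by $C_1\rho$ gives a probe, so Proposition~\ref{prop:eval} applies with $\varepsilon=0.1/C_1^2$ and at most $NW$ probes.
An accurate evaluation keeps $j_\star$ and deletes every candidate that was harmful in a failed episode of the window.

\paragraph{Step 2: There are few evaluations.}
Choose a constant $\Gamma\ge2$ such that $\max\{\rho',\rho_0\}\le\Gamma\max\{\rho,\rho_0\}$ in every control episode.
Set
\[
W=F+\Big\lceil\frac{F\log\Gamma}{\log(10/9)}\Big\rceil,\qquad\kappa=\frac F{2eW}\asymp1 .
\]
Call a failure \emph{unlucky} if at most a fraction $\kappa$ of the live set was harmful in that episode.
Given the past, an episode is an unlucky failure with probability at most $\kappa$.
So a window contains $F$ unlucky failures with probability at most $\binom WF\kappa^F\le2^{-F}\le\delta/(2N)$.

Each window follows a deletion, so there are at most $N$ windows.
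With probability at least $1-\delta$, no window contains $F$ unlucky failures and all evaluations are accurate.
We work on this event.
Then $j_\star$ stays live.
Moreover, every evaluated window contains a failed episode in which more than a fraction $\kappa$ of the live set was harmful.
By Step~1, that window and its evaluation shrink $\mathcal S$ by a factor of $1-\kappa$.
There are therefore $O(\log N)$ evaluations.

\paragraph{Step 3: Growth.}
Track $\Psi=\max\{\rho,\rho_0\Gamma^{W+1}\}$.
A control episode that does not fail cannot increase $\Psi$.
Next consider a window that is not evaluated, together with the failure that precedes it.
These $W+1$ episodes include at most $F$ failures.
If one of them starts with $\rho<\rho_0$, the last one ends with $\rho'\le\rho_0\Gamma^{W+1}$.
Otherwise they multiply $\rho$ by at most $\Gamma^F0.9^{W+1-F}\le1$.
In either case, $\Psi$ is no larger at the end, and in between it grows by at most a factor of $\Gamma^{W+1}$.

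An evaluated window, together with its preceding failure and its evaluation, multiplies $\Psi$ by at most
\[
\Gamma^{W+1}\exp\Big(O\big((NW)^{1-1/(2h)}\log^2(N^2W/\delta)\big)\Big)
\le\exp\Big(O\big(N^{1-1/(2h)}\log^3(N/\delta)\big)\Big).
\]
This happens $O(\log N)$ times, which proves the bound on the transient.
After the last failure and the last evaluation, $\rho$ contracts by $0.9$ whenever $\rho\ge\rho_0$.
It therefore eventually stays below $\Gamma\rho_0$, and $\limsup_t\norm{x_t}=O(1)$.

\subsection*{Part 2: Lower bound for randomized supervisors}
Set $n=N$, $k=\lfloor(h-1)/2\rfloor\ge3$, $T=\lfloor c\,n^{1-4/(k+2)}\rfloor$ and $r=\sqrt{DT/n}$.
Choose the constants in the same order as in Appendix~\ref{app:ident}, and take the $R_j$ from Lemma~\ref{lem:overlap}.

\paragraph{Step 1: The instance.}
The state has blocks $\chi,d^{(1)},\dots,d^{(k)},z^{(1)},\dots,z^{(k)}$ in $\RR^n$.
For unknown orthogonal matrices $P_0,\dots,P_k$, the dynamics are
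\[
\chi^+=4\big(P_0d^{(k)}-u^{(k+1)}\big),\qquad d^{(1)+}=\chi,\qquad d^{(i+1)+}=d^{(i)},\qquad z^{(i)+}=P_iu^{(i)} .
\]
Controller $j$ applies $u^{(1)}=R_j\chi$ and $u^{(i+1)}=R_jz^{(i)}$ for $1\le i\le k$.
With $V_j=P_kR_j\cdots R_jP_1$, its closed loop satisfies
\[
\chi_{t+k+1}=4(P_0-R_jV_jR_j)\chi_t\qquad(t\ge0).
\]
Let $U_j=R_jV_jR_jP_0^\top$ and $\mathcal E_j=\{\norm{U_j-I}\le1/n\}$.
On this event, $\norm{\chi_t}\lesssim\norm{x_0}/n$ for every initial state and all $t>k$.
For $t\ge k$, each block of $x_t$ is an isometric image of one of $\chi_{t-k},\dots,\chi_t$.
Since $h\ge2k+1$, Assumption~\ref{as:contract} holds on $\mathcal E_j$ with $j_\star=j$.

\paragraph{Step 2: Growth under $\PP_0$.}
We adapt the argument of~\cite{chen}.
Let $\PP_0$, $\mathcal F$ and the frames $Q_i,Y_i$ be as in Appendix~\ref{app:ident}, now including $i=0$.
Start with a unit vector $\chi_0$ and all other blocks equal to zero, and run any supervisor.
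Let $\lambda_t$ be the distance from $\chi_t$ to $\mathrm{span}\{\chi_0,\dots,\chi_{t-1}\}$, so that $\lambda_0=1$.

At time $t+k$, the plant applies $P_0$ to $\chi_t$.
Hence $\chi_{t+k+1}=4\lambda_t\omega+g$, where $g$ is determined by the past and the current input.
Given these, $\omega$ is uniform on the unit sphere of a subspace of dimension at least $n-T$.
For $t+k<T$, the span of $g,\chi_0,\dots,\chi_{t+k}$ has dimension at most $T+1=o(n)$.
By (F1) and a net, $\omega$ has distance at least $\frac12$ from this span, except with probability $e^{-\Omega(n)}$.
In that case $\lambda_{t+k+1}\ge2\lambda_t$.
Therefore the event
\[
\mathcal A=\Big\{\max_{t\le T}\norm{x_t}\ge2^{\lfloor T/(k+1)\rfloor}\Big\},
\]
which is determined by $\mathcal F$, has $\PP_0(\mathcal A)=1-o(1)$.

\paragraph{Step 3: Planting the contraction.}
Now call $j$ hidden if $\norm{Q_1^\top R_jQ_0}$, $\norm{Y_0^\top R_jY_k}$ and $\norm{Q_{i+1}^\top R_jY_i}$, for $1\le i<k$, are all at most $r/2$.
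Lemma~\ref{lem:overlap} again gives~\eqref{eq:hidden}.

Under $\PP_0$, the matrix $U_j$ is Haar distributed.
Given $\mathcal F$, we have $U_jY_0=R_jV_jR_jQ_0$.
Moreover, the conditional law of $U_j$ is invariant under right multiplication by orthogonal matrices that fix $Y_0$, because the law of $P_0^\top$ is.
For hidden $j$, the conditional density of $U_j$ with respect to Haar measure is therefore $U\mapsto f(R_j^\top UY_0)$.
Here $f$ is the density in Lemma~\ref{lem:chain} with $L=T$ and $b=R_jQ_0$.

If $\norm{U-I}\le1/n$, then $\norm{Y_k^\top R_j^\top UY_0}\le r$.
Also $nTr^k\le D^{k/2}c^{(k+2)/2}$.
So~\eqref{eq:crude} gives $\PP_0(\mathcal E_j\mid\mathcal F)\ge0.9\,\PP_0(\mathcal E_j)$ for hidden $j$, and~\eqref{eq:transfer} follows.
Consequently, some $j$ has $\PP_0(\mathcal A\mid\mathcal E_j)\ge3/4$, and $\mathcal A$ has probability at least $3/4$ on some plant in $\mathcal E_j$.
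The claim follows since $4/(k+2)\le8/(h+2)$.

\subsection*{Part 3: Lower bound for deterministic supervisors}
Let the state lie in $\RR^N$, and let the input consist of $N$ blocks in $\RR^N$.
The controller $K_j$ copies the state into block $j$ and sets the other blocks to zero.
Start from a unit vector, and let $T=\lfloor N/4\rfloor$.

As the supervisor acts, extend a linear isometry $U$ into $\RR^N$ to the span of the pairs $(x_t,u_t)$ seen so far, and answer with $x_{t+1}=2U(x_t,u_t)$.
Then $\norm{x_T}\ge2^T$.
It remains to find a valid plant that generates this trajectory.

Let $\mathcal V$ be the span of the first $T$ pairs, and let $\Pi_j$ be the projection onto input block $j$.
Since $\sum_j\mathrm{tr}(\Pi_j\Pi_{\mathcal V})\le T\le N/4$, some $j$ satisfies $\norm{\Pi_jv}\le\norm v/2$ for all $v\in\mathcal V$.
Nonzero vectors in $\mathcal V$ thus make an angle of at least $60^\circ$ with block $j$.
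Nonzero vectors $g=(x,K_jx)$ make an angle of $45^\circ$ with it.
It follows that $\norm{v+g}\ge\sin(15^\circ)\norm v\ge\norm v/4$.

We may therefore define $[A\ B](v+g)=2Uv$, and extend this map by zero on the orthogonal complement.
It has norm at most $8$, reproduces the trajectory, and satisfies $A+BK_j=0$.
Hence Assumption~\ref{as:contract} holds for every $h$, which completes the proof.

\end{document}
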